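\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\lab}[1]{\mathbf{L}_{#1}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\If}{\leftarrow}
\newcommand{\np}{\overline{p}}

\title{\bf Translating Nested Logic Programs into Disjunctive
Logic Programs: A Short Proof in Classical Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested logic programs admit arbitrary combinations of conjunction,
disjunction, and default negation on both sides of a rule.
Pearce, Sarsakov, Schaub, Tompits, and Woltran gave a translation of
finite propositional programs of this kind into disjunctive programs
which is polynomial, modular, and strongly faithful. The last property
means that answer sets are preserved, up to auxiliary atoms, in the
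presence of any further rules over the original alphabet.
Their argument treats the four stages of the translation separately and
relies on homomorphisms in the logic of here-and-there.
We prove the same theorem, for the same translation, directly from the
definition of an answer set. Once a candidate answer set is fixed, every
auxiliary atom is a monotone function of the original atoms in all
relevant models of the reduct. Adding these atoms therefore preserves
inclusion between models, and hence minimality.
The proof is self-contained and uses only classical propositional logic.
\end{abstract}

\section{Introduction}

In the \emph{nested logic programs} of Lifschitz, Tang, and
Turner~\cite{LTT}, heads and bodies of rules are freely built from
conjunction, disjunction, and default negation. Flattening such rules by
distributivity can take exponential space. Pearce, Sarsakov, Schaub,
Tompits, and Woltran~\cite{PSSTW} avoided this by naming subexpressions
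with new atoms, in the manner of Tseitin~\cite{Tseitin} and
Mints~\cite{Mints}. Their main result \cite[Theorem~2]{PSSTW} concerns a
translation $\sigma$ of finite propositional programs over an alphabet
$\A$ and asserts the following:
\begin{itemize}
\item $\sigma(\Pi)$ is a disjunctive program, computable from $\Pi$ in
  \emph{polynomial} time;
\item $\sigma$ is \emph{strongly faithful}: for every nested program
  $\Pi'$ over $\A$, restricting the answer sets of $\sigma(\Pi)\cup\Pi'$
  to $\A$ gives exactly those of $\Pi\cup\Pi'$; and
\item $\sigma$ is \emph{modular}: it commutes with unions.
\end{itemize}

The purpose of this paper is to give a simpler proof of this result.
The difficulty lies in the minimality condition on answer sets, which new
atoms may disturb even if their values are determined by the old ones.
However, $\sigma$ never negates a new atom, so the reduct of
$\sigma(\Pi)$ depends on the original atoms alone. We form this reduct
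\emph{first}. The new atoms then stand for negation-free expressions,
which are monotone, and the difficulty disappears. Apart from a routine
fact about negational normal form, a single lemma suffices for the whole
translation.

The argument in~\cite{PSSTW} is based on the characterisation of answer
sets in the logic of here-and-there~(HT)~\cite{Pearce,LPV}. It sets up a
notion of HT-homomorphism with four conditions, states a general
criterion for strong faithfulness, supplies homomorphisms for two stages
of $\sigma$, treats the other two by strong equivalence, and composes the
results. Cabalar, Pearce, and Valverde~\cite{CPV} later extended the
labelling method to arbitrary propositional theories, again working
in~HT.

The shortest alternative that we know how to assemble from the literature
uses extension by definitions. One verifies that $\sigma(\Pi)$ is
HT-equivalent to $\Pi$ together with a defining equivalence for each new
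atom, appeals to the fact that HT-equivalence preserves answer sets in
every context~\cite{LPV}, and then discards the definitions. The last
step is justified by the Completion Lemma and the Lemma on Explicit
Definitions of Ferraris and Lifschitz~\cite{FL} (see
also~\cite[Propositions~8 and~9]{Ferraris}), or by the related results of
Fandinno \emph{et al.}~\cite[Propositions~1 and~2]{FMRS}.
We owe to these works the view of new atoms as defined atoms, but we use
none of their theorems. The verification becomes a two-valued one, and
the two remaining steps are replaced by the fact that an order
isomorphism preserves minimal elements.

Two further debts should be recorded. Working with reducts in place of HT
follows Turner's treatment of strong equivalence~\cite{Turner}, and the
map $e$ of Section~\ref{sec:main} combines the ``here'' components of the
two embeddings in~\cite[Sublemmas~1 and~2]{PSSTW}.

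\section{Preliminaries}

An \emph{expression} over an alphabet $\A$ is built from atoms in $\A$
and the constants $\top,\bot$ by means of $\wedge$, $\vee$, and $\neg$.
Throughout, $p$ denotes an atom, $v$ an atom or a constant, and $\circ$
one of $\wedge,\vee$. For a set $J$ of atoms, $J\models\phi$ means that
$\phi$ is classically true when exactly the atoms in $J$ are true.

\subsection{Logic Programs}

A \emph{rule} $r$ has the form $H(r)\If B(r)$, with an expression on
either side, and a \emph{(nested) program} is a finite set of rules.
As in~\cite{PSSTW}, default negation is the only negation considered.
A set $J$ is a \emph{model} of a program $\Pi$, written $J\models\Pi$, if
it satisfies the head $H(r)$ of each $r\in\Pi$ whose body $B(r)$ it
satisfies. The expressions $v$ and $\neg v$ are \emph{literals}.
A program is \emph{disjunctive} if its bodies are conjunctions of
literals and its heads are disjunctions of literals other than negated
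atoms.

The \emph{reduct} $\phi^I$ of an expression $\phi$ relative to a set $I$
of atoms arises by replacing each outermost subexpression $\neg\psi$ with
$\top$ if $I\models\neg\psi$, and with $\bot$ otherwise. Doing so in all
heads and bodies of $\Pi$ gives $\Pi^I$. We call $I$ an \emph{answer set}
of $\Pi$ if it is an inclusion-minimal model of $\Pi^I$, and write
$\AS(\Pi)$ for the set of all answer sets. Being free of negation, the
reduct of an expression is \emph{monotone}:
\begin{equation}\label{eq:mono}
\text{if } J\subseteq K \text{ and } J\models\phi^I,
\text{ then } K\models\phi^I .
\end{equation}

\subsection{Negational Normal Form}

We keep the terminology of~\cite{PSSTW}. The \emph{HT-literals} are the
expressions $v$, $\neg v$, and $\neg\neg v$, and expressions built from
them by $\wedge$ and $\vee$ are in \emph{HT-NNF}. Negations are pushed
inwards by the following recursion, where $l$ is an HT-literal:
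\begin{align*}
\nu(l)&=l, &
\nu(\phi\circ\psi)&=\nu(\phi)\circ\nu(\psi),\\
\nu(\neg(\phi\wedge\psi))&=\nu(\neg\phi)\vee\nu(\neg\psi), &
\nu(\neg(\phi\vee\psi))&=\nu(\neg\phi)\wedge\nu(\neg\psi),\\
\nu(\neg\neg(\phi\circ\psi))&=\nu(\neg\neg\phi)\circ\nu(\neg\neg\psi), &
\nu(\neg\neg\neg\phi)&=\nu(\neg\phi).
\end{align*}
The next property goes back to~\cite{LTT}.

\begin{lemma}\label{lem:nnf}
For each expression $\phi$, the expression $\nu(\phi)$ is in HT-NNF, is
computable in polynomial time, and satisfies
\begin{equation}\label{eq:nnf}
J\models\nu(\phi)^I \quad\text{iff}\quad J\models\phi^I,
\qquad\text{for all } J\subseteq I.
\end{equation}
\end{lemma}

\begin{proof}
The recursion descends once through $\phi$, producing one binary
connective for each binary connective and one HT-literal for each leaf.
This gives the first two claims. By the first line of equations, $\nu$
merely replaces each outermost subexpression $\neg\psi$ with
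$\nu(\neg\psi)$. By induction along the recursion, $\nu(\neg\psi)$ is
classically equivalent to $\neg\psi$ and has all its atoms in the scope
of a negation. Hence $\nu(\neg\psi)^I$, like $(\neg\psi)^I$, contains no
atoms and is true iff $I\models\neg\psi$.
\end{proof}

Nothing about $\nu$ is used below beyond the statement of this
lemma.\footnote{In~\cite[Proposition~3]{PSSTW}, no equation is given for
$\neg\neg(\phi\circ\psi)$, but $\nu(\phi)$ is required to be an
HT-equivalent expression in HT-NNF, computable in polynomial time.
An HT-interpretation $\langle J,I\rangle$ satisfies an expression $\phi$
iff $J\models\phi^I$, as both evaluate negated subexpressions classically
in $I$ and the remaining atoms in $J$. So HT-equivalence is
precisely~\eqref{eq:nnf}, and our proof covers every choice of $\nu$
permitted there.}

\section{Faithful Translations}

The properties to be established are those of~\cite[Definition~1]{PSSTW}.

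\begin{definition}
Let $\rho$ map programs over $\A$ to programs over an alphabet
containing~$\A$. We call $\rho$
\begin{enumerate}
\item \emph{polynomial} if it is computable in polynomial time;
\item \emph{strongly faithful} if, for all programs $\Pi,\Pi'$ over $\A$,
\[
\AS(\Pi\cup\Pi')=\{Y\cap\A\mid Y\in\AS(\rho(\Pi)\cup\Pi')\};
\]
\item \emph{modular} if $\rho(\Pi\cup\Pi')=\rho(\Pi)\cup\rho(\Pi')$ for
  all programs $\Pi,\Pi'$ over $\A$.
\end{enumerate}
\end{definition}

Ordinary \emph{faithfulness} is the case $\Pi'=\emptyset$ of the second
condition.

A bijection between models does not suffice to compare minimal models.
For instance, defining a new atom $q$ as the classical negation of $p$
turns the comparable sets $\emptyset$ and $\{p\}$ into the incomparable
sets $\{q\}$ and $\{p\}$. What we need is an \emph{order isomorphism},
that is, a bijection between two families of sets which preserves
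inclusion in both directions, and which therefore matches up their
minimal members. We shall obtain one from~\eqref{eq:mono}.

\section{Main Construction}\label{sec:main}

We first recall the translation of~\cite{PSSTW}, whose third and fourth
steps come from~\cite{LTT} and from Janhunen~\cite{Janhunen},
respectively. The alphabet $\A^*$ extends $\A$ by distinct new atoms: a
\emph{label} $\lab{\phi}$ for each expression $\phi$ over $\A$, and an
atom $\np$ for each $p\in\A$.

\begin{definition}\label{def:sigma}
The translation $\sigma$ applies the following steps
$\sigma_1,\dots,\sigma_4$, in this order, to a program over $\A$.
\begin{enumerate}
\item Apply $\nu$ to every head and every body.

\item Replace each rule $r$ with $\lab{H(r)}\If\lab{B(r)}$. For each
HT-literal $l$, conjunction $\phi\wedge\psi$, and disjunction
$\phi\vee\psi$ occurring in the result of Step~1, add the respective
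\emph{defining rules}
\begin{gather*}
\lab{l}\If l,\qquad l\If\lab{l};\\
\lab{\phi\wedge\psi}\If\lab{\phi}\wedge\lab{\psi},\qquad
\lab{\phi}\If\lab{\phi\wedge\psi},\qquad
\lab{\psi}\If\lab{\phi\wedge\psi};\\
\lab{\phi}\vee\lab{\psi}\If\lab{\phi\vee\psi},\qquad
\lab{\phi\vee\psi}\If\lab{\phi},\qquad
\lab{\phi\vee\psi}\If\lab{\psi}.
\end{gather*}

\item Move each disjunct $\neg\neg v$ of a head into the body as a
conjunct $\neg v$, and each conjunct $\neg\neg v$ of a body into the head
as a disjunct $\neg v$. An empty head is $\bot$ and an empty body
is~$\top$.\footnote{This step is written out in~\cite{PSSTW} for atoms.
We apply it to constants too, so that $\neg\neg\top$ and $\neg\neg\bot$
are also removed.}

\item For each atom $p$ such that $\neg p$ occurs in a head, replace
$\neg p$ with $\np$ in all heads and add the rules
\begin{equation}\label{eq:bar}
\bot\If p\wedge\np,\qquad \np\If\neg p.
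\end{equation}
\end{enumerate}
\end{definition}

After Step~2, negation occurs only in the rules $\lab{l}\If l$ and
$l\If\lab{l}$, where $l$ is over $\A$. It follows that $\sigma(\Pi)$ is a
disjunctive program over $\A^*$ in which \emph{no new atom is in the
scope of a negation}.

Now fix programs $\Pi,\Pi'$ over $\A$ and a set $I\subseteq\A$. Put
\[
P=\Pi\cup\Pi',\qquad Q=\sigma(\Pi)\cup\Pi',
\]
and let $N$ be the set of new atoms occurring in $Q$. We shall only need
to consider subsets of
\[
U=I\cup\bigl(N\setminus\{\np\mid p\in I\}\bigr).
\]
Each $J\subseteq I$ extends to such a subset by giving the new atoms
their intended values:
\[
e(J)=J\cup\{\np\in N\mid p\notin I\}
      \cup\{\lab{\phi}\in N\mid J\models\phi^I\}.
\]

\begin{lemma}\label{lem:main}
Let $X\subseteq U$ and $J=X\cap\A$. Then $X\models Q^I$ iff $X=e(J)$ and
$J\models P^I$.
\end{lemma}

\begin{proof}
The equation $X=e(J)$ amounts to two conditions:
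\begin{itemize}
\item[(a)] for each $\np\in N$, we have $\np\in X$ iff $p\notin I$;
\item[(b)] for each $\lab{\phi}\in N$, we have $\lab{\phi}\in X$ iff
  $J\models\phi^I$.
\end{itemize}
We go through the translation backwards.

The rules~\eqref{eq:bar} are present for each $\np\in N$. The first holds
in $X$, since $U$ does not contain both $p$ and $\np$. The reduct of the
second says that $\np\in X$ if $p\notin I$, and the converse follows from
$X\subseteq U$. So $X$ satisfies the reducts of these rules iff (a)
holds. If (a) fails, both sides of the lemma are false, so assume~(a).

Then $\np$ has the same value in $X$ as the constant $(\neg p)^I$. Hence
the replacements in Step~4 do not affect whether $X$ satisfies the reduct
of a rule. Neither do those in Step~3: the constants $(\neg\neg v)^I$ and
$(\neg v)^I$ are opposite, and, classically, a disjunct in the head has
the same effect as its negation in the body. In the left-hand side of the
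lemma we may thus replace $\sigma(\Pi)$ with the result of Step~2.

The reducts of the defining rules state one classical equivalence for
each label in $N$, of the form
\[
\lab{l}\leftrightarrow l^I
\qquad\text{or}\qquad
\lab{\phi\circ\psi}\leftrightarrow(\lab{\phi}\circ\lab{\psi}).
\]
Since $(\phi\circ\psi)^I=\phi^I\circ\psi^I$, these are the recursion
equations for the values of the expressions $\phi^I$ in $J$. By induction
on $\phi$, they all hold in $X$ iff (b) does. As before, we may
assume~(b).

It remains to consider the rules
$\lab{\nu(H(r))}\If\lab{\nu(B(r))}$, for $r\in\Pi$, and the program
$(\Pi')^I$. By (b) and~\eqref{eq:nnf}, $X$ satisfies the former iff
$J\models\Pi^I$. The latter contains no new atoms, so $X$ satisfies it
iff $J$ does.
\end{proof}

This yields the main result.

\begin{theorem}[Pearce \emph{et al.}~\cite{PSSTW}]\label{thm:main}
The translation $\sigma$, from nested programs over $\A$ to disjunctive
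programs over $\A^*$, is polynomial, strongly faithful, and modular.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nnf}, Step~1 takes polynomial time. If its result has
size $m$, the other steps write down $O(m)$ rules, each of size $O(m)$
even when the labels are spelt out. So $\sigma$ is polynomial. The name
of a new atom depends only on what it abbreviates, so
$\sigma(\Pi)=\bigcup_{r\in\Pi}\sigma(\{r\})$, and $\sigma$ is modular.

For strong faithfulness, take $\Pi$, $\Pi'$, and $I$ as above. By
Lemma~\ref{lem:main}, $e$ is a bijection
\[
\{J\subseteq I\mid J\models P^I\}\longrightarrow
\{X\subseteq U\mid X\models Q^I\}
\]
with inverse $X\mapsto X\cap\A$. The inverse preserves inclusion, and so
does $e$, by~\eqref{eq:mono}. Hence the minimal models of $Q^I$ contained
in $U$ are exactly the sets $e(J)$ for which $J\subseteq I$ is a minimal
model of $P^I$.

Let $Y\subseteq\A^*$ with $Y\cap\A=I$. As $Q$ negates no new atom,
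$Q^Y=Q^I$. So $Y$ is an answer set of $Q$ iff it is a minimal model of
$Q^I$. In that case $Y\subseteq U$, because minimality excludes new atoms
outside $N$, and the rule $\bot\If p\wedge\np$ excludes each $\np\in N$
with $p\in I$. Since $Y=e(J)$ forces $J=I$, we conclude that
\begin{equation}\label{eq:final}
Y\in\AS(Q)\quad\text{iff}\quad Y=e(I)\text{ and }I\in\AS(P).
\end{equation}
As $I\subseteq\A$ was arbitrary and $e(I)\cap\A=I$, this proves strong
faithfulness.
\end{proof}

Equivalence~\eqref{eq:final} also shows that an answer set of $Q$ is
determined by its restriction to $\A$. We therefore
obtain~\cite[Corollary~1]{PSSTW}, with an arbitrary context~$\Pi'$.

\begin{corollary}
For all programs $\Pi,\Pi'$ over $\A$, the map $Y\mapsto Y\cap\A$ is a
bijection from $\AS(\sigma(\Pi)\cup\Pi')$ onto $\AS(\Pi\cup\Pi')$.
\end{corollary}

Let us finally note that the hypothesis $X\subseteq U$ in
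Lemma~\ref{lem:main} cannot be dropped. For $\Pi=\{\neg p\If\top\}$,
$\Pi'=\emptyset$, and $I=\{p\}$, the program $P^I=\{\bot\If\top\}$ has no
model, whereas $\{\lab{\top},\lab{\neg p},\np\}$ is a model of $Q^I$.
This model is harmless, as it lies below no model containing $p$.
The restriction to $U$ discards such models, and this is what allows
Step~4 to be treated classically together with the other steps.

\section{Conclusion}

We have reproved the theorem of Pearce \emph{et al.}~\cite{PSSTW} for
their own translation, including the one-to-one correspondence of answer
sets under arbitrary nested contexts over the original alphabet.
The proof rests on three facts: the reduct does not depend on the new
atoms, its rules determine their values within $U$, and these values
depend monotonically on the original atoms. No characterisation of strong
equivalence, lemma on explicit definitions, or composition of faithful
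translations is required.

The argument is tailored to nested programs. It makes no claim about
theories with nested implications, as treated in~\cite{CPV,Ferraris},
where the reduct of a subformula need not be monotone.

\end{document}
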